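# SPECTRAL SEPARATORS OF BOUNDED-DEGREE GRAPHS LOSE AT MOST ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral partitioning is known to find small separators in bounded-degree planar graphs, meshes, and minor-free graphs. We ask what it achieves when one knows only that small separators exist. Let $G$ have $n$ vertices and bounded degree, and suppose that every $m$-vertex subgraph has a balanced separator of size $O(m^{1-1/d})$, where $d>1$. We show that, up to logarithmic factors, the $k$th Laplacian eigenvalue of $G$ is at most $(k/n)^{2/(d+1)}$, and recursive spectral partitioning finds a bisection of size $n^{1-1/(d+1)}$. The previous exponent was $1-1/(2d)$. For every $d>1$ we give examples showing that both the power of $n$ and the power of the logarithm in our bounds are optimal; only a power of $\log\log n$ separates the upper and lower bounds. Underlying these results is a reverse Cheeger inequality for all connected bounded-degree graphs: if the best spectral threshold cut has quotient $q$, then some subgraph on $\Omega(qn)$ vertices has isoperimetric number $\Omega(q/(\sqrt{\log n}\,\log\log n))$.

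**Key words.** graph partitioning, spectral partitioning, separator theorems, Cheeger inequality, Poincaré profiles

**AMS subject classifications.** 05C50, 05C85, 15A18, 68R10

## 1. Introduction

A spectral separator algorithm orders the vertices of a graph by their entries in an eigenvector of the Laplacian and cuts somewhere along that order. Guattery and Miller [10] showed that such cuts can be far from optimal. They asked for a description of the graph classes on which the method works well, in terms of how far its separators can be from the best ones. The positive results since then have mostly treated one class at a time, using an embedding, a geometric representation, or an excluded minor.

This paper uses only the existence of separators. Call a graph **$(K,d)$-separable** if each subgraph $H$ with at least two vertices has isoperimetric number $i(H)\le K|H|^{-1/d}$. A bounded-degree graph has this property if its $m$-vertex subgraphs have balanced separators of size $O(m^{1-1/d})$. The $d$-dimensional grid is an example, so we think of $d$ as a dimension, although it can be any real number greater than 1. Put

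$$\rho(x)=\sqrt{\log(x+16)}\;\log\log(x+16).$$

We prove that every $(K,d)$-separable graph of bounded degree satisfies

$$\lambda_k=O\Big(\big(\rho(n/k)^{d-1}\,k/n\big)^{2/(d+1)}\Big)\qquad(2\le k\le n),$$

and that recursive spectral partitioning bisects it by cutting

$$O\big(n^{1-1/(d+1)}\,\rho(n)^{(d-1)/(d+1)}\big)$$

edges. Apart from the logarithms, a separator theorem in dimension $d$ thus gives the spectral method the guarantee of dimension $d+1$. The best earlier guarantee that we know of corresponds to dimension $2d$.

The lost dimension cannot be recovered. For every $d>1$ we construct separable graphs that attain both bounds with $\sqrt{\log x}$ in place of $\rho(x)$. A second family shows that the loss persists for purely spectral algorithms using a small constant times $n^{(d-1)/(d+1)}$ eigenvectors. The tree-cross-path graph of [10] is $(K,2)$-separable [2, 14], and its spectral cut has $\Theta(n^{2/3})$ edges. That counterexample is therefore, up to logarithmic factors, the worst bounded-degree graph with hereditary square-root separators.

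The upper bounds come from a fact about arbitrary graphs. The Cheeger inequality places $i(G)$ between roughly $\lambda_2$ and $\sqrt{\lambda_2}$, and the counterexamples of [10] exploit this gap. We show that the gap nearly closes on a subgraph. Every connected bounded-degree graph has a subgraph $H$ with

$$i(H)=\Omega\big(\sqrt{\lambda_2}/\rho(n)\big),\qquad |H|=\Omega\big(n\min\{1,\rho(n)\sqrt{\lambda_2}\}\big).$$

The spectral cut may be a poor cut of $G$, but its quotient is always within a factor $O(\rho(n))$ of the optimum for such a subgraph.

Section 2 reviews earlier work and specifies the algorithms. Section 3 collects notation and standard facts. Section 4 turns the heat flow on a graph into a well-connected subgraph. Section 5 deduces the reverse Cheeger inequality, and Section 6 gives the bounds for separable graphs. The examples are in Section 7. Section 8 treats $L^p$ Poincaré constants.

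## 2. Spectral Methods and Separator Theorems

Spielman and Teng [24] proved that $\lambda_2=O(1/n)$ for bounded-degree planar graphs and that $\lambda_2=O(n^{-2/d})$ for well-shaped $d$-dimensional meshes. Kelner [15] studied graphs of bounded genus. Biswal, Lee, and Rao [3] handled excluded minors by means of multicommodity flows, and Kelner, Lee, Price, and Teng [16] extended that method to higher eigenvalues. Kolbe and Spalding-Jamieson [18] recently obtained the optimal dependence on the genus and a nearly optimal dependence on the excluded minor. On the negative side, Gunluk and Oliveira [11] showed that sweeping every vector of an eigenbasis can miss the sparsest cut by a polynomial factor.

Much less has been known for general classes with strongly sublinear separators, which are the classes of polynomial expansion [8]. Separability and the easy half of the Cheeger inequality give $\lambda_2=O(n^{-1/d})$, and hence spectral separators of size $O(n^{1-1/(2d)})$. The same exponent appears in Spalding-Jamieson's bound for reweighted spectral partitioning [23, Theorem 1.8], which also allows unbounded degree. It appears again if the shallow-minor bound of [3, Lemma 5.6] is combined with the optimal relation between separators and shallow minors [7]. Reverse Cheeger inequalities for the whole graph, in the tradition of Buser [6], are known under curvature assumptions; see [17].

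Our proofs borrow several ideas. Bounding the displacement of a random walk by its entropy is familiar from [9, 1], and heat kernels and entropy are used to bound the length of electrical flows in [12]. Sampling paths from a fractional flow goes back to [22] and is used for eigenvalue bounds in [3, 18]. The paper [18] also reaches higher eigenvalues through an expander decomposition. Pruning sparse cuts to expose an expander is standard; see [19]. Our examples combine the crossproducts of [10], subdivided expanders as in [7], and lamplighter graphs.

We consider three algorithms. The first two are defined as in [10].

- The **best threshold cut** algorithm takes an eigenvector for $\lambda_2$. Among the cuts that separate the entries above some threshold from the rest, it returns one of least cut quotient.
- A **purely spectral** algorithm using $k$ eigenvectors assigns to each vertex a value that depends only on its entries in eigenvectors for $\lambda_2,\dots,\lambda_{k+1}$. It then makes a nontrivial threshold cut of these values.
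- **Recursive spectral partitioning**, in the manner of [24], keeps two bins and a set $D$ of unplaced vertices, initially $V$. While $|D|\ge2$, it finds the best threshold cut of $G[D]$ and moves the smaller side into the smaller bin. If $G[D]$ is disconnected, it moves a smallest component instead. The last vertex goes into the smaller bin.

Before each move the smaller bin has at most $(n-|D|)/2$ vertices. Hence neither bin ever exceeds $\lceil n/2\rceil$, and the third algorithm returns a bisection.

## 3. Notation and Background Results

Graphs are finite, simple, and unweighted. The graph $G=(V,E)$ has $n$ vertices and maximum degree at most $\Delta$. Its Laplacian $B$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2\Delta$, and

$$f^TBf=\sum_{uv\in E}(f(u)-f(v))^2.$$

The **cut quotient** of a cut is its number of edges divided by the number of vertices on its smaller side. The **isoperimetric number** $i(G)$ is the least cut quotient, and is infinite for a single vertex. We write $|H|$ for the number of vertices of $H$, and $X\times Y$ for the crossproduct (Cartesian product) of two graphs. Logarithms are natural.

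The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Delta$ and, where these occur, on $K$ and $d$. Any further dependence is stated. The notation $x\asymp y$ means $cy\le x\le Cy$.

We use the following standard facts.

- If $G$ is connected and $q$ is the quotient of the best threshold cut, then ([21]; see also [10, Theorem 3.1])
$$\lambda_2/2\le i(G)\le q\le\sqrt{2\Delta\lambda_2}.\tag{3.1}$$
- If deleting $e$ edges from $H$ leaves no component with more than $2|H|/3$ vertices, then
$$i(H)\le 3e/|H|,\tag{3.2}$$
because some union of components has between $|H|/3$ and $2|H|/3$ vertices.
- If $j$ nonzero vectors have disjoint supports and Rayleigh quotients at most $\theta$, then $\lambda_j\le2\theta$.
- A complete binary tree $T$ with at least three levels has $\lambda_2(T)>1/|T|$ [10, Lemma 6.1].
- On every large even number of vertices there is a cubic graph whose isoperimetric number, and hence whose $\lambda_2$, is at least an absolute constant [4]. We call these graphs **cubic expanders**.
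- A Poisson variable $Z$ with mean $m$ satisfies $\Pr[Z\le m/2]\le e^{-m/8}$, and $\Pr[Z\ge x]\le(em/x)^x$ for $x\ge m$.

The **heat kernel** $P_t=e^{-tB}$ is symmetric, positive definite, and doubly stochastic. For $t>0$, the entry $P_t(x,y)$ is positive exactly when $x$ and $y$ lie in the same component.

## 4. Path Systems and Well-Connected Subgraphs

A **path system** gives a weight $w(\gamma)\ge0$ to each simple path $\gamma$ of $G$ with at least one edge. The **load** of a vertex is $\ell(v)=\sum_{\gamma\ni v}w(\gamma)$. For disjoint sets $A,A'$, let $w(A,A')$ be the total weight of the paths with one end in each. For $R,\tau,\Lambda\ge1$, we call $w$ an **$(R,\tau,\Lambda)$-system** if:

- (P1) the paths ending at any one vertex have total weight at most 1;
- (P2) every path of positive weight has at most $R$ vertices;
- (P3) every load is at most $\tau$;
- (P4) every path $\gamma$ of positive weight has $\sum_{v\in\gamma}\ell(v)\le\Lambda\tau$.

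A random walk run for time $t$ takes about $t$ steps. The first lemma shows that almost all of the same transport can be carried out on paths of length about $\sqrt t$, with no more congestion.

**Lemma 4.1.** *Suppose every component of $G$ has at most $M$ vertices, where $M\ge3$. Let $\tau=\Delta t\ge1$ and $0<\eta<1$. Then $G$ has an $(R,\tau,\Lambda)$-system with*

$$R=2\eta^{-1}\sqrt{\tau\log M},\qquad\Lambda=2\eta^{-1}\log M,$$

*such that $w(x,y)\le P_t(x,y)$ for all $x\ne y$, and $\sum_{\{x,y\}}\big(P_t(x,y)-w(x,y)\big)\le\eta n$.*

*Proof.* For $x\in V$ let $f_x=\int_0^tP_s(x,\cdot)\,ds$, so that $Bf_x=\mathbf 1_x-P_t(x,\cdot)$. Send $|f_x(u)-f_x(v)|$ units along each edge $uv$, toward the smaller value of $f_x$. This is an acyclic flow with source $x$ that delivers $P_t(x,y)$ units to each $y\neq x$. Decompose it into paths, halve the weights, and sum over $x$.

The resulting system has $w(x,y)=P_t(x,y)$, so (P1) holds. The weight on an edge is

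$$g(uv)=\tfrac12\sum_x|f_x(u)-f_x(v)|\le t.$$

Since $\ell(v)\le\sum_{e\ni v}g(e)$, (P3) holds as well.

For $x$ in the component of $uv$, put

$$I_x(uv)=\int_0^t\big(P_s(x,u)-P_s(x,v)\big)\big(\log P_s(x,u)-\log P_s(x,v)\big)\,ds.$$

Positive reals satisfy $(\alpha-\alpha')^2\le\frac12(\alpha+\alpha')(\alpha-\alpha')(\log\alpha-\log\alpha')$. By Cauchy–Schwarz over $x$ and $s$,

$$4g(uv)^2\le t\sum_xI_x(uv).$$

The integrand of $I_x$, summed over the edges, is the derivative of the entropy of $P_s(x,\cdot)$. Hence $\sum_eI_x(e)\le\log M$, and

$$\sum_v\ell(v)^2\le2\Delta\sum_eg(e)^2\le n\tau\log M.$$

It follows that

$$\sum_\gamma w(\gamma)\sum_{v\in\gamma}\ell(v)\le n\tau\log M,\qquad \sum_\gamma w(\gamma)|\gamma|=\sum_v\ell(v)\le n\sqrt{\tau\log M}.$$

By Markov's inequality, the paths violating (P2) have weight at most $\eta n/2$, and so do those violating (P4). Delete them. □

Put $\kappa=\Delta+2$. For $0<\phi\le1$ put $\epsilon(\phi)=\phi/(40\kappa^2)$. A nonempty set $U\subseteq V$ is **$\phi$-linked** if

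$$w(A,U\setminus A)\ge\phi|A|\quad\text{whenever }A\subseteq U\text{ and }\epsilon(\phi)|U|\le|A|\le|U|/2.$$

The next theorem is the main tool. The idea is to keep only about one path per $\tau$ vertices. Few paths then share any vertex, so their union is hard to cut, and the paths are short, so their union is small.

**Theorem 4.2.** *Let $U$ be $\phi$-linked for an $(R,\tau,\Lambda)$-system, and let $b=\log(e\Lambda)$. Then $G$ has a subgraph $H$ with*

$$i(H)\ge\frac{c\,\phi^4}{bR},\qquad |H|\ge c\,|U|\min\Big\{1,\frac{bR}{\tau}\Big\}.$$

*Proof.* Write $u=|U|$ and $\epsilon=\epsilon(\phi)$.

*Step 1: a scale.* For $x\in U$ let $\beta(x)$ be the number of vertices of $U$ within distance $2R$ of $x$. Let $\mu_0$ be the largest integer such that at least $\epsilon u$ vertices have $\beta\ge\mu_0$, and put $\mu=\min\{\mu_0,\tau\}\ge1$. The set $Q=\{x\in U:\beta(x)\ge\mu\}$ has at least $\epsilon u$ vertices. If $\mu<\tau$, then fewer than $\epsilon u$ vertices have $\beta>\mu$.

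Let $U_j$ be the set of vertices of $U$ within distance $jR$ of $Q$. As long as $|U\setminus U_j|\ge\epsilon u$, properties (P1) and (P2) give

$$|U_{j+1}|-|U_j|\ge w(U_j,U\setminus U_j)\ge\phi\min\{|U_j|,\,u-|U_j|\}.$$

So $|U\setminus U_{j_0}|<\epsilon u$ for some $j_0\le C\phi^{-1}\log(1/\epsilon)\le C\phi^{-2}$.

*Step 2: clusters.* Choose a maximal subset of $Q$ whose pairwise distances exceed $4R$. Grow a breadth-first forest from it to depth $R'=(j_0+4)R$. The forest covers $U_{j_0}$. Each tree contains the ball of radius $2R$ about its root, and so contains at least $\mu$ vertices of $U$.

From each tree, repeatedly detach a minimal rooted subtree containing at least $\mu$ vertices of $U$. Such a subtree contains at most $\Delta\mu+1$ of them. Join any remainder to the last piece detached. We obtain disjoint trees $T_1,\dots,T_N$, called **clusters**. Each has diameter at most $2R'$ and contains between $\mu$ and $\kappa\mu$ vertices of $U$. Thus

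$$\frac{u}{2\kappa\mu}\le N\le\frac u\mu.\tag{4.1}$$

In each cluster fix a subtree on $\lceil\min\{\mu,bR\}\rceil$ vertices, called its **core**.

Call a path of positive weight **good** if both ends are vertices of $U$ lying in clusters and, in the case $\mu<\tau$, both ends have $\beta\le\mu$. A **split** is a pair of disjoint sets $I,J$ of clusters with $|I|,|J|\ge N/5$ and $|I|+|J|\ge(1-\epsilon)N$. A path **crosses** the split if it has one end in a cluster of $I$ and the other in a cluster of $J$.

By (4.1), each side of a split contains at least $u/(10\kappa)$ vertices of $U$. The clusters omitted from the split contain at most $\kappa\epsilon u$ vertices of $U$. By linkedness and (P1), the good paths crossing any split have weight at least

$$\frac{\phi u}{10\kappa}-(\kappa+2)\epsilon u\ge\frac{\phi\mu N}{20\kappa}.\tag{4.2}$$

*Step 3: sampling.* Let $a=1000\kappa b/\phi$. Independently for each good path $\gamma$, take a Poisson number of copies with mean $aw(\gamma)/\mu$.

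By (4.2), the number of copies crossing a given split has mean at least $50bN$. There are at most $3^N$ splits. Except with probability $3^Ne^{-6N}<1/100$, every split is therefore crossed by at least $25bN$ copies. The total number of copies has mean at most $au/(2\mu)\le\kappa aN$, so it is at most $4\kappa aN$ with probability at least $3/4$.

Call a copy **crowded** if one of its vertices lies on at least $8a$ other copies. Because the counts are Poisson, the expected number of crowded copies of $\gamma$ is $aw(\gamma)/\mu$ times

$$\pi_\gamma=\Pr[\text{some vertex of }\gamma\text{ lies on at least }8a\text{ copies}].$$

A Poisson variable with mean at most $a\xi$, where $\xi\le1$, is at least $8a$ with probability at most $(e\xi/8)^{8a}\le\xi e^{-8a}$. There are two cases.

- If $\mu=\tau$, apply this at each $v\in\gamma$ with $\xi=\ell(v)/\tau$. By (P4), $\pi_\gamma\le\Lambda e^{-8a}$.
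- If $\mu<\tau$, let $x$ be an end of $\gamma$. Every good path meeting $\gamma$ ends within distance $2R$ of $x$. These paths have total weight at most $\beta(x)\le\mu$, so $\pi_\gamma\le e^{-8a}$.

In either case the expected number of crowded copies is at most $\kappa aN\Lambda e^{-8a}\le N/4$. So with probability at least $3/4$ there are at most $N$ of them.

Fix an outcome in which all three events occur, and delete the crowded copies. The remaining family $\mathcal F$ has at most $4\kappa aN$ members. Each vertex lies on at most $9a$ of them, and each split is crossed by at least $24bN$ of them.

*Step 4: the union is hard to cut.* Let $H_0$ be the union of the cores, the paths of $\mathcal F$, and, for each end of such a path, the path in its cluster from that end to the core. Then

$$|H_0|\le 2bRN+4\kappa aN(R+4R'+2)\le C\phi^{-3}bRN.$$

Let $\delta=\min\{\epsilon,b/a\}\ge c\phi$. We claim:

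(∗) If $F$ is a set of at most $\delta N$ edges, then some component of $H_0-F$ contains more than $N/2$ cores.

At least $(1-\epsilon)N$ clusters contain no edge of $F$, and the core of each of these lies in a single component. If (∗) fails, we can group the components so as to divide these clusters into a split $(I,J)$ in which no core of $I$ is connected to a core of $J$. Indeed, take one component holding at least $N/5$ of these cores if there is one, and otherwise add components until $N/5$ is reached.

Each member of $\mathcal F$ crossing $(I,J)$ must then contain an edge of $F$. But $F$ meets at most $9a\delta N\le9bN$ members, and $24bN$ cross. This proves (∗).

*Step 5: pruning.* Put $\theta=\delta N/|H_0|\ge c\phi^4/(bR)$. We maintain a set $F$ of edges, initially empty, and the component $H$ given by (∗), subject to

$$|F|\le\theta\,(|H_0|-|H|).$$

If $H$ has a cut of quotient less than $\theta$, add its edges to $F$. Then $|F|\le\theta|H_0|=\delta N$, so (∗) still applies. The new component shares a core with the old one, so it lies within one side of the cut. Hence $|H|$ drops by at least the size of the smaller side, and the inequality is preserved.

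When the process stops, $i(H)\ge\theta$ and $|H|\ge\frac N2\min\{\mu,bR\}$. The size bound follows from (4.1) and $\mu\le\tau$. □

**Corollary 4.3.** *In the setting of Theorem 4.2, if $G$ is $(K,d)$-separable, then*

$$|U|\le C\phi^{-4d}(bR)^{d-1}\max\{\tau,bR\}.$$

*Proof.* Separability and the bound on $i(H)$ give $|H|\le(CbR/\phi^4)^d$. Compare this with the lower bound on $|H|$. □

## 5. A Reverse Cheeger Inequality for Subgraphs

This section makes no assumption about separators.

**Theorem 5.1.** *Let $G$ be connected, with $n\ge2$ vertices and maximum degree at most $\Delta$. Then $G$ has an induced subgraph $H$ on at least two vertices with*

$$i(H)\ge\frac{c\sqrt{\lambda_2}}{\rho(n)},\qquad|H|\ge c\,n\min\big\{1,\rho(n)\sqrt{\lambda_2}\big\}.$$

*Proof.* Apply Lemma 4.1 with $t=2/\lambda_2$, $M=n+16$, and $\eta=\epsilon(1/4)/10$. For $|A|\le n/2$,

$$\sum_{x\in A,\,y\notin A}P_t(x,y)=\mathbf 1_A^T(I-P_t)\mathbf 1_A\ge(1-e^{-2})|A|\Big(1-\frac{|A|}n\Big)\ge0.43|A|.$$

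If also $|A|\ge\epsilon(1/4)n$, then $w(A,V\setminus A)\ge0.43|A|-\eta n\ge|A|/4$. So $V$ is $\frac14$-linked.

Here $\tau\asymp1/\lambda_2$ and $bR\asymp\rho(n)/\sqrt{\lambda_2}$, and Theorem 4.2 gives both bounds. If $H$ is a single vertex, replace it by an edge. Passing to the induced subgraph does not decrease $i(H)$. □

Combining this with (3.1) gives a guarantee for each individual spectral cut.

**Corollary 5.2.** *If the best threshold cut of such a graph has quotient $q$, then some induced subgraph $H$ with $|H|\ge\max\{2,cqn\}$ satisfies $q\le C\rho(n)\,i(H)$.*

## 6. Eigenvalues and Spectral Cuts of Separable Graphs

The bound on $\lambda_2$ follows at once from Theorem 5.1 and separability. For the higher eigenvalues we also need a routine decomposition lemma.

**Lemma 6.1.** *Let $\omega$ be a nonnegative weight on pairs of vertices, and let $M\ge1$ and $\sigma,\theta>0$. Suppose every set $U$ with $|U|>M$ has a nonempty subset $A$ with $|A|\le|U|/2$ and*

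$$\omega(A,U\setminus A)\le\theta\,(M/|U|)^\sigma|A|.$$

*Then $V$ can be partitioned into parts of size at most $M$ so that the weight between parts is at most $\theta n/(1-2^{-\sigma})$.*

*Proof.* Split recursively, and charge each cut evenly to the vertices of $A$. The part containing a vertex at least halves each time that vertex is charged. Read in reverse order, its charges are at most $\theta,\ 2^{-\sigma}\theta,\ 4^{-\sigma}\theta,\dots$ □

**Theorem 6.2.** *Let $d>1$, and let $G$ be $(K,d)$-separable with maximum degree at most $\Delta$. For $2\le k\le n$,*

$$\lambda_k(G)\le C\Big(\frac kn\,\rho(n/k)^{d-1}\Big)^{2/(d+1)}.$$

*Proof.* Put $x=n/k$. Since $\lambda_k\le2\Delta$, we may assume that $x$ exceeds any given constant.

First apply Lemma 6.1 to the edges of $G$, with $\sigma=1/d$, $M=Cx^d$, and $\theta=KM^{-1/d}$. For a suitable $C$, this deletes at most $k$ edges and leaves a graph $G'$ whose components have at most $M$ vertices. The two Laplacians differ by a matrix of rank at most $k$, so $\lambda_k(G)\le\lambda_{2k}(G')$.

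Apply Lemma 4.1 to $G'$ with $\eta=1/16$ and

$$t=c_0\big(x/\rho(x)^{d-1}\big)^{2/(d+1)},$$

where $c_0$ is chosen below. Then $bR\asymp\rho(x)\sqrt t$, and $\tau\ge bR$ for large $x$. By Corollary 4.3, every $\phi$-linked set has at most $\phi^{-4d}M_1$ vertices, where

$$M_1=C_1t^{(d+1)/2}\rho(x)^{d-1}=C_1c_0^{(d+1)/2}x$$

and $C_1$ does not depend on $c_0$.

Let $M_2=C_2M_1$ with $C_2>2$. A set $U$ with $|U|>M_2$ is not $\phi$-linked for $\phi=(2M_1/|U|)^{1/(4d)}$. So Lemma 6.1 applies to $w$, with size bound $M_2$, $\sigma=1/(4d)$, and $\theta=(2/C_2)^\sigma$. Choose $C_2$ so that the weight between parts is at most $n/16$. Then choose $c_0$ so that $M_2\le x/12$.

Let $V_1,V_2,\dots$ be the parts, and let $P_t$ be the heat kernel of $G'$. We have

$$\sum_j\mathbf 1_{V_j}^T(I-P_t)\mathbf 1_{V_j}\le2\Big(\frac n{16}+\eta n\Big)=\frac n4.$$

Therefore the parts with $\mathbf 1_{V_j}^TP_t\mathbf 1_{V_j}\ge|V_j|/2$ cover at least $n/2$ vertices. Their number $m$ is at least $n/(2M_2)\ge6k$.

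Compress $P_t$ to the span of their indicator vectors. The compression has $m$ eigenvalues in $[0,1]$ and trace at least $m/2$. Hence at least $m/3\ge2k$ of its eigenvalues are at least $1/4$. By interlacing the same holds for $P_t$, so $\lambda_{2k}(G')\le(\log4)/t$. □

**Theorem 6.3.** *Under the same assumptions, recursive spectral partitioning returns a bisection with at most*

$$C\,n^{1-1/(d+1)}\rho(n)^{(d-1)/(d+1)}$$

*edges.*

*Proof.* Every subgraph of $G$ is $(K,d)$-separable. By (3.1) and Theorem 6.2, the cut made in $G[D]$ has quotient at most $\psi(|D|)$, where $\psi(m)=C(\rho(n)^{d-1}/m)^{1/(d+1)}$. The function $\psi$ is decreasing. A step that removes a set $A$ therefore cuts at most $\sum_{m=|D|-|A|+1}^{|D|}\psi(m)$ edges. The total is at most $\sum_{m=1}^n\psi(m)$. □

## 7. Bad Families of Separable Graphs

### 7.1. Stretched Crossproducts

Let $X$ be a connected graph with at least two vertices and maximum degree at most 6. Let $T$ be a complete binary tree with at least three levels, and let $L\ge2$. The **stretched crossproduct** $G(X,T,L)$ is obtained from $X\times T$ by replacing each edge that comes from $X$ with a path of $L$ edges, called a **strand**. The original vertices are **branch vertices**.

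The graph consists of one subdivided copy of $X$ for each vertex of $T$, joined by tree edges. Its maximum degree is at most 9, and $n\asymp|X||T|L$.

**Lemma 7.1.** *A subgraph $H$ of $G(X,T,L)$ with $h\ge2$ vertices satisfies $i(H)\le C(1/L+1/h)$. If $h\ge2L$, then also $i(H)\le C|X|/h$.*

*Proof.* At most $2h/L$ strands lie entirely in $H$. Deleting one edge from each leaves a forest, which we call $H^-$. Now delete the edges at a centroid of the largest component of $H^-$, and apply (3.2). This gives the first bound.

For the second, weight each vertex of $T$ by the number of vertices of $H$ in the corresponding copy. Choose $z\in T$ so that every component of $T-z$ has weight at most $h/2$. Delete all edges at the vertices of $X\times\{z\}$. Each remaining component of $H$ lies over one component of $T-z$, lies in the interior of a strand, or is a single vertex. Apply (3.2) again. □

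**Lemma 7.2.** *Let $0<\nu\le1$. Partition $V(X)$ into sets $X_j$, each of which is a single vertex or induces a graph with $\lambda_2\ge\nu$. If $f$ sums to zero over each $X_j\times T$, then*

$$\|f\|^2\le C\big(L^2/\nu+L|T|\big)\,f^TBf,$$

*where $C$ is an absolute constant.*

*Proof.* Expand $f$ in the product eigenbasis of $X_j\times T$. This shows that $\sum_{X_j\times T}f^2$ is at most $\nu^{-1}$ times the sum of squared differences over the $X_j$-edges, plus $|T|$ times the sum over the tree edges.

The squared difference between two vertices of a strand is at most $L$ times that strand's contribution to $f^TBf$. So the sum of $f^2$ over all branch vertices is at most $(L/\nu+|T|)f^TBf$. Comparing each remaining vertex with an end of its strand gives

$$\|f\|^2\le CL\sum_{\text{branch}}f^2+2L^2f^TBf.$$

The lemma follows. □

### 7.2. Algorithms that Use a Fixed Number of Eigenvectors

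In this subsection constants may also depend on $k$.

**Theorem 7.3.** *Fix $d>1$ and $k\ge1$. For some $K$ there are arbitrarily large connected $(K,d)$-separable graphs of maximum degree at most 9 with the following properties.*

*(a) $\lambda_2\asymp n^{-2/(d+1)}(\log n)^{(d-1)/(d+1)}$.*

*(b) Every purely spectral algorithm using $k$ eigenvectors cuts at least $cn\sqrt{\lambda_2}$ edges. The best threshold cut is a bisection with $\Theta(n\sqrt{\lambda_2})$ edges, and recursive spectral partitioning returns this bisection.*

*(c) Every subgraph $H$ with $|H|\ge n\sqrt{\lambda_2/\log n}$ satisfies*

$$i(H)\le C\min\big\{\sqrt{\lambda_2/\log n},\ n\lambda_2/|H|\big\}.$$

*Proof.* Let $\Gamma$ be a cubic expander on $m$ vertices, with $m$ large. Let $Y$ be the **lamplighter graph** on $\{0,1\}^{V(\Gamma)}\times V(\Gamma)$. A vertex $(\sigma,v)$ is adjacent to $(\sigma,v')$ for each neighbor $v'$ of $v$, and to the vertex obtained by flipping the bit $\sigma_v$. The graph $Y$ is 4-regular.

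The characters of the cube decompose the Laplacian of $Y$ into the blocks $B_\Gamma+2\,\mathrm{diag}(\mathbf 1_S)$, for $S\subseteq V(\Gamma)$. Every vector $f$ on $\Gamma$ and every vertex $v$ satisfy $\|f\|^2\le Cm\,(f^TB_\Gamma f+f(v)^2)$. (Split $f$ into its mean and a remainder orthogonal to the constants.) Hence $\lambda_2(Y)\ge c/m$.

Let $s$ be the least even integer that is at least $C_0k\sqrt m$, where $C_0$ is a large absolute constant. Let $X$ be the crossproduct of $Y$ with a path on $s$ vertices. Take the smallest $T$ with $|T|^{d-1}\ge|X|$, and let $L$ be the least odd integer that is at least $|T|/m$. Put $G=G(X,T,L)$. Then $L=2^{\Theta(m)}$, and

$$|X|\asymp(mL)^{d-1},\qquad n\asymp m^dL^{d+1},\qquad\log n\asymp m.\tag{7.1}$$

*The small eigenvalues.* The graph $X$ has $s$ layers, each a copy of $Y$. Partition the vertices of $G$ into **classes** of three kinds:

- the branch vertices in a given layer;
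- the interior vertices of the strands within a given layer that are at a given distance from the nearer end;
- the interior vertices of the strands from layer $j$ to layer $j+1$ that are at a given distance from layer $j$.

Since $Y$ is regular, the space $\mathcal U$ of vectors that are constant on each class is invariant under $B$. By Lemma 7.2 applied to the layers, every vector in $\mathcal U^\perp$ has Rayleigh quotient at least $1/(C_1mL^2)$, where $C_1$ is absolute.

Each vertex has a position in $\{0,\dots,(s-1)L\}$ along the subdivided path. At least $|Y||T|$ vertices have each position, and exactly $|Y||T|$ edges join consecutive positions. Take $k+1$ disjointly supported tent functions of the position, each of width about $sL/(k+1)$. They show that $\lambda_{k+1}\le C_2k^2/(sL)^2$, where $C_2$ is absolute.

For large $C_0$ this is less than $1/(C_1mL^2)$. So all eigenvectors for $\lambda_2,\dots,\lambda_{k+1}$ lie in $\mathcal U$.

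In the other direction, $\lambda_2(X)\ge c/m$. Apply Lemma 7.2 with a single part, after subtracting a constant from the eigenvector. This gives $\lambda_2(G)\ge c/(mL^2)$. Thus

$$\lambda_2\asymp\frac1{mL^2},$$

and (a) follows from (7.1).

*The spectral cuts.* A purely spectral algorithm splits no class, so it cuts all edges between some two adjacent classes. There are at least $|Y||T|\asymp n/(sL)\asymp n\sqrt{\lambda_2}$ such edges.

Because $s$ is even and $L$ is odd, reflecting the path exchanges two halves of $G$. These halves are joined by a matching of exactly $|Y||T|$ edges. Let $B_0$ be the Laplacian of one half, and let $Z$ be the class formed by the ends of the matching in that half. In the even–odd decomposition of [10, Theorem 4.3], the even block is $B_0$ and the odd block is $B_1=B_0+2\,\mathrm{diag}(\mathbf 1_Z)$. By the Perron–Frobenius theorem, the least eigenvalue of $B_1$ is simple and has a strictly positive eigenvector. This eigenvalue is positive, so it is at least $\lambda_2$.

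Suppose $\lambda_2$ had an even eigenvector, with restriction $f$ to the half. Then $f$ has mean zero and is constant on $Z$. Subtracting that constant gives a nonzero vector that vanishes on $Z$ and has $B_1$-Rayleigh quotient at most $\lambda_2$. This vector would be a least eigenvector of $B_1$, contradicting strict positivity.

So the eigenvector for $\lambda_2$ is positive on one half and negative on the other, and the matching is a threshold cut. No threshold cut has fewer edges. Hence every best threshold cut is a bisection with $|Y||T|$ edges. Such a cut fills one bin of the recursive algorithm at the first step. This proves (b).

*Cuts of subgraphs.* Let $H$ be a subgraph with $h$ vertices. We claim that

$$i(H)\le\frac C{mL}\qquad\text{if }h\ge L^d.\tag{7.2}$$

We may assume that $H$ is connected. Then each component of the forest $H^-$ from Lemma 7.1 contains a branch vertex, and all its branch vertices lie in a single tree $\{x\}\times T$. Label the vertices of that component with the bit string $\sigma$ of $x$. At most $2h/L$ edges of $H$ join different labels, and each of them changes a single bit.

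Suppose first that the average Hamming distance between the labels of two independent uniform vertices of $H$ is at least $m/100$. Consider the $m$ cuts defined by the individual bits. Their smaller sides have total size at least $hm/200$, and together they contain at most $2h/L$ edges. This gives (7.2).

Otherwise there is a label $\sigma_0$ such that all but $h/10$ vertices have labels within distance $m/10$ of it. For some integer $r\in[m/10,m/5]$, at most $40h/(mL)$ edges join labels at distances $r$ and $r+1$ from $\sigma_0$. Delete these edges.

Let $X_0$ be the set of vertices of $X$ whose bit strings are within distance $r$ of $\sigma_0$. The binary entropy of $1/5$ is less than $3/4$, so $|X_0|\le2^{-m/4}|X|$. Choose $z$ as in Lemma 7.1, and delete the edges at $X_0\times\{z\}$ as well. The vertices with labels farther than $r$ from $\sigma_0$ number at most $h/10$. The others fall into components of size at most $h/2$, as in that lemma. By (3.2),

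$$i(H)\le\frac C{mL}+\frac{C\,2^{-m/4}|X|}h\le\frac C{mL}+\frac{C\,2^{-m/4}m^{d-1}}L\le\frac C{mL}.$$

This proves (7.2).

We can now check that $i(H)\le Ch^{-1/d}$. For $h\le L^d$, use the first bound of Lemma 7.1. For $L^d\le h\le(mL)^d$, use (7.2). For $h\ge(mL)^d$, use the second bound of Lemma 7.1. So $G$ is $(K,d)$-separable.

Finally, $n\sqrt{\lambda_2/\log n}\asymp m^{d-1}L^d$, which exceeds $L^d$ for large $m$. Also $1/(mL)\asymp\sqrt{\lambda_2/\log n}$ and $|X|\asymp n\lambda_2$. Hence (c) follows from (7.2) and Lemma 7.1. □

Parts (a) and (b) match Theorem 6.2 for $\lambda_2$ and Theorem 6.3, with $\sqrt{\log n}$ in place of $\rho(n)$. A disjoint union of $j-1$ copies of $G$ is separable and has $j$th eigenvalue $\lambda_2(G)$, so Theorem 6.2 is equally sharp for every index. Part (c) shows that the bound on $i(H)$ in Theorem 5.1 can be improved by at most a factor of order $\log\log n$. It also shows that, with that bound as stated, the bound on $|H|$ is optimal up to a constant.

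### 7.3. Algorithms that Use Polynomially Many Eigenvectors

**Theorem 7.4.** *For every $d>1$ there are $K$ and $c>0$, and arbitrarily large connected $(K,d)$-separable graphs of maximum degree at most 6, on which every purely spectral algorithm using at most $cn^{(d-1)/(d+1)}$ eigenvectors returns a cut of quotient at least $cn^{-1/(d+1)}$.*

*Proof.* Let $L=|T|$. Let $X$ be a cubic expander in which each edge has been replaced by a path of $s$ edges. Here $s$ is a large constant, and the size of the expander is chosen so that $|X|\asymp L^{d-1}$. Then $G=G(X,T,L)$ has $n\asymp L^{d+1}$ vertices. Lemma 7.1, applied separately to $h\le L^d$ and $h\ge L^d$, shows that $G$ is separable.

Let $\mathcal U$ be the space of vectors that agree on all $|T|$ copies of the subdivided expander. It is invariant under $B$. By Lemma 7.2 with singleton parts, vectors in $\mathcal U^\perp$ have Rayleigh quotient at least $1/(C_1L^2)$. Each edge of the expander supports a tent function in $\mathcal U$ with Rayleigh quotient at most $C_2/(sL)^2$. Both constants are absolute. For large $s$, the eigenvectors of the first $c|X|\asymp n^{(d-1)/(d+1)}$ eigenvalues therefore lie in $\mathcal U$.

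The algorithm thus makes the same cut in every copy. Suppose this cut has $e$ edges in one copy. By expansion, one side contains only $O(e)$ vertices of the original expander. That side is covered by the $O(e)$ subdivided edges that are cut or are incident to those vertices. So it has $O(esL)$ vertices in the copy, and the cut quotient is at least $c/L$. □

## 8. A Note on Poincaré Profiles

Theorem 4.2 does not depend on where the path system comes from, and it applies beyond $L^2$. For $p>1$, let $h_p(G)$ be the minimum of

$$\Big(\sum_{uv\in E}|f(u)-f(v)|^p\Big/\sum_v|f(v)|^p\Big)^{1/p}$$

over nonzero $f$ of mean zero. Thus $h_2=\sqrt{\lambda_2}$. These constants, taken over the finite subgraphs of an infinite graph, define its Poincaré profiles [13]. The general comparison in [13, Proposition 6] gives $h_p=O(n^{-1/(dp)})$ for separable graphs of bounded degree. In this section constants may depend on $p$.

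**Theorem 8.1.** *Let $p,d>1$. If $G$ is $(K,d)$-separable, with $n\ge2$ vertices and maximum degree at most $\Delta$, then*

$$h_p(G)\le Cn^{-1/(d+p-1)}\log^2n.$$

*Proof.* Assume that $G$ is connected, since otherwise $h_p=0$. Let $p'=p/(p-1)$, and take norms with respect to the uniform probability on $V$.

Given $y:V\to[0,\infty)$ and distinct vertices $x,x'$, let $\mathrm{dist}_y(x,x')$ be the least sum of $y$ over the vertices of a path joining them. This is a pseudometric. By Bourgain's theorem [5, 20], there is a real function $f$, 1-Lipschitz for $\mathrm{dist}_y$, with

$$\sum_{\{x,x'\}}|f(x)-f(x')|\ge\frac c{\log n}\sum_{\{x,x'\}}\mathrm{dist}_y(x,x').$$

On each edge, $|f(u)-f(v)|\le y(u)+y(v)$. The definition of $h_p$ now gives

$$n^{-2}\sum_{\{x,x'\}}\mathrm{dist}_y(x,x')\le D\|y\|_p,\qquad\text{where }D=\frac{C\log n}{h_p}\ge1.$$

The left side is the minimum of $n^{-1}\sum_vy(v)\ell(v)$ over the path systems that put weight $1/n$ between every pair of vertices. By the minimax theorem, one such system has $\|\ell\|_{p'}\le D$.

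Let $\eta=\epsilon(1/4)/10$, $R=2D/\eta$, and $\tau=(2/\eta)^{p-1}D^p$. The paths with more than $R$ vertices have weight at most $\eta n/2$. The paths that meet a vertex of load greater than $\tau$ have weight at most $\tau^{1-p'}nD^{p'}=\eta n/2$. Deleting both kinds leaves an $(R,\tau,R)$-system.

Before the deletion, $w(A,V\setminus A)\ge|A|/2$ whenever $|A|\le n/2$. So $V$ is still $\frac14$-linked. Corollary 4.3 gives $n\le Cb^dD^{d+p-1}$. Either $D>n$ or $b\le C\log n$. In both cases $D\ge cn^{1/(d+p-1)}/\log n$, which proves the theorem. □

For integers $d\ge2$, Hume, Mackay, and Tessera [14, Theorem 1.12] showed that the product of a regular tree with $\mathbb Z^{d-1}$ has $L^p$ Poincaré profile of order $r^{1-1/(d+p-1)}$ for all $1\le p<\infty$. Theorem 8.1 therefore says that, up to logarithmic factors, this product has the largest profiles of any bounded-degree graph with the same separator exponent.

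Two questions remain. We do not know whether the factor $\log\log$ in $\rho$ is necessary; it enters only through the crowded paths in Step 3 of Theorem 4.2. We have also not treated unbounded degree, where the natural analogue concerns reweighted eigenvalues and vertex separators.
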